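# A Short Complexity Proof for the Full Nesterov–Todd Step Infeasible Interior-Point Method for Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the iteration bound of Wang, Bai, Gao and Wang for the full Nesterov–Todd step infeasible interior-point method for semidefinite optimization. The algorithm, its parameters and the assumptions are theirs: the constraint matrices are linearly independent, and there is an optimal pair with zero duality gap whose sum is dominated by the starting matrix. Under these assumptions we show that the algorithm never takes a centering step. The analysis thus reduces to one estimate for the feasibility step, and the factor $20n$ in the bound improves to $4n$, up to rounding. Their quadratic convergence theorem follows as a by-product.

**Keywords** Interior-point methods · Semidefinite optimization · Full Nesterov–Todd step · Polynomial complexity

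**Mathematics Subject Classification** 90C22 · 90C51

## 1 Introduction

In semidefinite optimization (SDO), a linear function is minimized over the positive semidefinite matrices that satisfy given linear equations. Interior-point methods (IPMs) for SDO are called feasible if their iterates satisfy these equations, and infeasible if the residuals are driven to zero together with the duality gap.

Full-step feasible IPMs are treated by Roos, Terlaky and Vial [1] for linear optimization (LO), and by de Klerk [2] for SDO with the Nesterov–Todd (NT) direction. Roos [3] introduced a full-step infeasible IPM for LO in which each feasibility step is followed by several centering steps. Gu et al. [4] improved it, and Mansouri and Roos [5] and Mansouri [6] gave versions for SDO.

Wang, Bai, Gao and Wang [7] analyzed such a method for SDO with update parameter $\theta=1/(4n)$ and threshold $\tau=1/16$. Their main result [7, Theorem 4.2] bounds the number of inner iterations by $20n\log(\Gamma/\varepsilon)$, where $\Gamma$ is the largest of the initial gap and the initial residual norms. It assumes an optimal pair with zero gap whose sum is dominated by the starting matrix. The proof allows four centering steps per feasibility step. It uses a sharper quadratic convergence theorem, derived from singular value and trace inequalities, and a chain of estimates quoted from [5, 6].

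The closest later work is that of Roos [8], who gave an LO method with no centering steps and $\theta=1/(8n)$. Pirhaji, Mansouri and Zangiabadi [9] gave a method without centering steps for SDO. The idea of dispensing with centering is therefore not new.

Our purpose is to prove the theorem of [7], with its algorithm and assumptions unchanged, by showing that its centering loop is never entered. The new ingredient is an averaging identity (Lemma 4.1). The change in the residuals can be represented by two different displacements toward an optimal solution. Their average has two parts. One cancels the term caused by the barrier update, and the other carries the coefficient $\theta/2$ instead of $\theta$. This is enough to keep the iterates within the original threshold. The proof needs no quadratic convergence phase, no existence theorem for perturbed central paths, and no auxiliary projection of the search direction.

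The other ingredients adapt known ideas. Working with the sum and difference of the scaled directions comes from [1, 2]. Treating positive and negative eigenvalues separately comes from [1, Appendix C] and [7, Lemma 2.7]. Comparing the iterate with a convex combination of the starting point and an optimal solution is standard for infeasible IPMs [3, 10]. The trace inequality in Lemma 2.1 is classical; see, e.g., [11]. Everything we use beyond basic linear algebra is proved below.

Section 2 contains one matrix lemma. Section 3 estimates the effect of a full NT-step, and Sect. 4 proves the iteration bound. Section 5 concludes.

## 2 Preliminaries

We write $\mathbf S^n$ for the real symmetric $n\times n$ matrices, $E$ for the identity, $\langle A,B\rangle=\mathrm{Tr}(A^TB)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. For $A,B\succeq0$ we use the elementary facts
$$
\langle A,B\rangle\ge\lambda_{\min}(A)\,\mathrm{Tr}(B)\ge0,\qquad \|B\|\le \mathrm{Tr}(B). \tag{1}
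$$

**Lemma 2.1** *Let $P,Q\in\mathbf S^n$ satisfy $P+Q\succ0$ and $M:=\frac12(PQ+QP)\succ0$. Then $P,Q\succ0$ and $\mathrm{Tr}((PQ)^{-1})\le\mathrm{Tr}(M^{-1})$.*

*Proof* Let $x$ be a unit eigenvector of $P$ with eigenvalue $\lambda$. The numbers $\lambda$ and $x^TQx$ have positive sum $x^T(P+Q)x$ and positive product $x^TMx$, so $\lambda>0$. Thus $P\succ0$, and by symmetry $Q\succ0$.

Now let $x$ be arbitrary and $z:=(PQ)^{-1}x$. Then $x^Tz=z^TPQz=z^TMz$, so
$$
0\le (x-Mz)^TM^{-1}(x-Mz)=x^TM^{-1}x-x^T(PQ)^{-1}x .
$$
Summing over the standard basis vectors gives the trace inequality. □

## 3 The Full NT-step

### 3.1 The SDO Problems

Given $C\in\mathbf S^n$, $b\in\mathbf R^m$ and linearly independent $A_1,\dots,A_m\in\mathbf S^n$, consider
$$
\text{(SDOP)}\quad\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i,\ i=1,\dots,m,\ X\succeq0\},
$$
$$
\text{(SDOD)}\quad\max\Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\}.
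$$
Let $\mathcal L:=\{Y\in\mathbf S^n:\langle A_i,Y\rangle=0\text{ for all }i\}$, so that $\mathcal L^\perp$ is the span of the $A_i$.

### 3.2 The NT Scaling

For $X,S\succ0$ and $\mu>0$, put $D:=\big(X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}\big)^{1/2}$. A primal matrix $Y$ and a dual matrix $Z$ are scaled to
$$
\bar Y:=\frac{1}{\sqrt\mu}D^{-1}YD^{-1},\qquad \bar Z:=\frac1{\sqrt\mu}DZD .
$$
Scaling preserves semidefiniteness, and $\langle\bar Y,\bar Z\rangle=\langle Y,Z\rangle/\mu$. The choice of $D$ gives $\bar X=\bar S=:V$. The scaled forms of the directions $\Delta X$ and $\Delta S$ are denoted by $D_X$ and $D_S$.

The proximity measure is $\delta(X,S;\mu):=\frac12\|V^{-1}-V\|$. Since $V^2$ is similar to $XS/\mu$,
$$
\|V\|^2=\frac{\langle X,S\rangle}{\mu},\qquad 4\delta(X,S;\mu)^2=\frac{\mathrm{Tr}(XS)}{\mu}+\mu\,\mathrm{Tr}((XS)^{-1})-2n. \tag{2}
$$

### 3.3 Analysis of a Full NT-step

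The next lemma gives positivity, the gap and the proximity after a step. It does not require $D_X$ and $D_S$ to be orthogonal.

**Lemma 3.1** *Let $X,S\succ0$ and $\mu,t>0$. Suppose that $\Delta X,\Delta S\in\mathbf S^n$ satisfy $D_X+D_S=tV^{-1}-V$ and that $w<1$, where*
$$
g:=\frac{\|D_X+D_S\|^2}{4t},\qquad w:=\frac{\|D_X-D_S\|^2}{4t}. \tag{3}
$$
*Then $X^+:=X+\Delta X$ and $S^+:=S+\Delta S$ are positive definite, and*
$$
\langle X^+,S^+\rangle=t\mu\,(n+g-w),\qquad
4\delta(X^+,S^+;t\mu)^2\le\frac{g^2}{1+g}+\frac{w^2}{1-w}.
$$

*Proof* Put
$$
H:=\frac{tV^{-1}+V}{2\sqrt t},\qquad G:=\frac{tV^{-1}-V}{2\sqrt t},\qquad W:=\frac{D_X-D_S}{2\sqrt t},
$$
and let $P:=H+W$ and $Q:=H-W$. Then $X^+=\sqrt{t\mu}\,DPD$ and $S^+=\sqrt{t\mu}\,D^{-1}QD^{-1}$, so $X^+S^+/(t\mu)$ is similar to $PQ$. Moreover, $P+Q=2H\succ0$ and
$$
M:=\tfrac12(PQ+QP)=H^2-W^2=E+G^2-W^2 .
$$
Since $\mathrm{Tr}(PQ)=\mathrm{Tr}(M)=n+g-w$, the formula for the gap follows.

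Take an orthonormal eigenbasis $q_1,\dots,q_n$ of $M$, and put $g_i:=\|Gq_i\|^2$ and $w_i:=\|Wq_i\|^2$. These numbers sum to $g$ and $w$, respectively. The eigenvalues of $M$ are $1+g_i-w_i\ge1-w>0$. Hence Lemma 2.1 gives $X^+,S^+\succ0$ and, with (2),
$$
4\delta(X^+,S^+;t\mu)^2\le\mathrm{Tr}(M+M^{-1}-2E)=\sum_{i=1}^n\varphi(g_i-w_i),\qquad \varphi(s):=\frac{s^2}{1+s}.
$$
The function $\varphi$ is convex for $s>-1$, and $-w_i\le g_i-w_i\le g_i$. Therefore
$$
\varphi(g_i-w_i)\le\max\{\varphi(g_i),\varphi(-w_i)\}\le g_i\,\frac{g}{1+g}+w_i\,\frac{w}{1-w}.
$$
Summing over $i$ proves the lemma. □

A *centering step* is defined by $\Delta X\in\mathcal L$, $\Delta S\in\mathcal L^\perp$ and $D_X+D_S=V^{-1}-V$. For such a step we recover the quadratic convergence theorem of [7]. It is not needed in Sect. 4.

**Corollary 3.1** (Theorem 3.1 in [7]) *If $\delta:=\delta(X,S;\mu)<1$, then a centering step gives $X^+,S^+\succ0$ and $\delta(X^+,S^+;\mu)\le\delta^2/\sqrt{2(1-\delta^4)}$.*

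*Proof* Here $t=1$ and $\langle D_X,D_S\rangle=0$, so $g=w=\delta^2$. The bound of Lemma 3.1 then equals $2\delta^4/(1-\delta^4)$. □

## 4 Full NT-step Infeasible IPM

### 4.1 The Perturbed Problems

As in [7], we assume that there are an optimal solution $(X^*,y^*,S^*)$ and a number $\zeta>0$ with
$$
\langle X^*,S^*\rangle=0,\qquad X^*+S^*\preceq\zeta E. \tag{4}
$$
The starting point $(\zeta E,0,\zeta E)$ has residuals $(r_p^0)_i:=b_i-\zeta\,\mathrm{Tr}(A_i)$ and $R_d^0:=C-\zeta E$. For $0<\nu\le1$, the equality constraints of the perturbed problems are
$$
b_i-\langle A_i,X\rangle=\nu(r_p^0)_i,\quad i=1,\dots,m,\qquad C-\sum_{i=1}^my_iA_i-S=\nu R_d^0. \tag{5}
$$
We call $(X,y,S)$ a *$\nu$-iterate* if it satisfies (5) and $X,S\succ0$. It is always scaled with $\mu=\nu\zeta^2$.

One solution of (5) is given by $(1-\nu)y^*$ and
$$
X_\nu:=(1-\nu)X^*+\nu\zeta E,\qquad S_\nu:=(1-\nu)S^*+\nu\zeta E .
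$$
Since $X_\nu-X^*=\nu(\zeta E-X^*)$, and likewise for $S_\nu$, assumption (4) gives
$$
0\preceq X^*\preceq X_\nu,\qquad 0\preceq S^*\preceq S_\nu, \tag{6}
$$
$$
\langle X_\nu,S_\nu\rangle=\nu(1-\nu)\zeta\,\mathrm{Tr}(X^*+S^*)+\nu^2\zeta^2n\le n\mu. \tag{7}
$$

### 4.2 The Algorithm

Let $0<\theta<1$ and $t:=1-\theta$. The *feasibility step* at a $\nu$-iterate solves
$$
\begin{aligned}
\langle A_i,\Delta X\rangle&=\theta\nu(r_p^0)_i,\quad i=1,\dots,m,\\
\sum_{i=1}^m\Delta y_iA_i+\Delta S&=\theta\nu R_d^0,\\
D_X+D_S&=tV^{-1}-V.
\end{aligned} \tag{8}
$$
This square linear system is nonsingular. Indeed, in the homogeneous system $D_X$ and $D_S$ are orthogonal and sum to zero, so both vanish, and then $\Delta y=0$. After the full step, (5) holds with $t\nu$ in place of $\nu$.

The algorithm of [7, Fig. 2] is as follows.

> **Input:** $\varepsilon>0$, $\zeta>0$, $\theta=1/(4n)$, $\tau=1/16$.
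>
> Set $(X,y,S):=(\zeta E,0,\zeta E)$, $\mu:=\zeta^2$, $\nu:=1$.
>
> **While** $\max\{\langle X,S\rangle,\ \nu\|r_p^0\|,\ \nu\|R_d^0\|\}\ge\varepsilon$:
>
> 1. Take the full feasibility step (8).
> 2. Set $\mu:=(1-\theta)\mu$ and $\nu:=(1-\theta)\nu$.
> 3. While $\delta(X,S;\mu)\ge\tau$, take a full centering step.

Each feasibility step and each centering step counts as one *inner iteration*. We have written the first two equations of (8) in unscaled form, and the stopping test in terms of the current iterate, as is intended in [7].

### 4.3 Analysis of the Feasibility Step

The main task is to bound $w$, that is, $\|D_X-D_S\|$. Modulo $\mathcal L$, the direction $\Delta X$ equals both $\theta(X^*-X_\nu)$ and $\theta(X^*-X)$. We use the average of the two.

**Lemma 4.1** *Assume (4). At a $\nu$-iterate with $\delta:=\delta(X,S;\mu)$, the feasibility step satisfies*
$$
\|D_X-D_S\|\le2t\delta+\theta\kappa,\qquad\text{where }\ \kappa^2:=\|\bar X_\nu\|^2+\|\bar S_\nu\|^2 .
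$$

*Proof* The matrices $X$ and $X_\nu$ have primal residual $\nu r_p^0$, and $X^*$ has residual zero. The dual residuals behave in the same way. Hence, by (8),
$$
\Delta X+\frac\theta2(X+X_\nu-2X^*)\in\mathcal L,\qquad
\Delta S+\frac\theta2(S+S_\nu-2S^*)\in\mathcal L^\perp .
$$
With $F_X:=\bar X_\nu-2\bar X^*$ and $F_S:=\bar S_\nu-2\bar S^*$, the scaled matrices
$$
D_X+\frac\theta2(V+F_X)\qquad\text{and}\qquad D_S+\frac\theta2(V+F_S)
$$
are therefore orthogonal. So their difference and their sum have the same norm. As $D_X+D_S+\theta V=t(V^{-1}-V)$, this reads
$$
\Big\|D_X-D_S+\frac\theta2(F_X-F_S)\Big\|=\Big\|t(V^{-1}-V)+\frac\theta2(F_X+F_S)\Big\|.
$$
The triangle inequality and the parallelogram law give
$$
\|D_X-D_S\|\le2t\delta+\frac\theta2\big(\|F_X+F_S\|+\|F_X-F_S\|\big)\le2t\delta+\theta\sqrt{\|F_X\|^2+\|F_S\|^2}.
$$
Finally, $\|\bar X_\nu\|^2-\|F_X\|^2=4\langle\bar X^*,\bar X_\nu-\bar X^*\rangle\ge0$ by (6) and (1). In the same way, $\|F_S\|\le\|\bar S_\nu\|$. □

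We now verify that the algorithm maintains the invariant
$$
\delta(X,S;\mu)<\frac1{16},\qquad\langle X,S\rangle\le\Big(n+\frac1{24}\Big)\mu. \tag{9}
$$

**Lemma 4.2** *Assume (4), and let $\theta=1/(4n)$. The full feasibility step takes a $\nu$-iterate satisfying (9) to a $t\nu$-iterate satisfying (9) with $t\mu$ in place of $\mu$.*

*Proof* We show that the numbers in (3) satisfy $g<1/24$ and $w<1/9$. Note that $\theta\le\frac14$, $t\ge\frac34$ and $\|V\|^2\le n+\frac1{24}$.

*The bound for $g$.* Expanding the squared norm of $D_X+D_S=t(V^{-1}-V)-\theta V$ gives
$$
g=t\delta^2+\frac\theta2\big(\|V\|^2-n\big)+\frac{\theta^2\|V\|^2}{4t}\le\frac1{256}+\frac1{192}+\frac{25}{1152}=\frac{71}{2304}<\frac1{24}.
$$

*The bound for $w$.* Put $T:=\bar X_\nu+\bar S_\nu\succeq0$ and $p:=\langle\bar X_\nu,\bar S_\nu\rangle$. By (6) and (7), $0\le p\le n$. Since $X-X_\nu\in\mathcal L$ and $S-S_\nu\in\mathcal L^\perp$, we have $\langle V-\bar X_\nu,V-\bar S_\nu\rangle=0$, that is,
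$$
\langle V,T\rangle=\|V\|^2+p .
$$
Any eigenvalue $\lambda\le1$ of $V$ satisfies $1-\lambda^2\le\lambda^{-1}-\lambda\le2\delta<\frac18$, so $\lambda_{\min}(V)^2\ge\frac78$. By (1), $\|T\|^2\le\frac87\langle V,T\rangle^2$, and hence
$$
\kappa^2=\|T\|^2-2p\le\frac87\Big(n+\frac1{24}+p\Big)^2-2p .
$$
The right-hand side increases with $p\ge0$. Replacing $p$ by $n$ yields
$$
\kappa^2\le\frac{32}7n^2-\frac{38}{21}n+\frac1{504}\le\frac{32}7n^2-\frac87n=\frac{2t}{7\theta^2}.
$$
Lemma 4.1 now gives
$$
\sqrt w\le\sqrt t\,\delta+\frac{\theta\kappa}{2\sqrt t}\le\frac1{16}+\frac1{\sqrt{14}}<\frac13 .
$$

By Lemma 3.1, the new matrices are positive definite, $\langle X^+,S^+\rangle\le(n+\frac1{24})t\mu$, and
$$
4\delta(X^+,S^+;t\mu)^2<\frac1{576}+\frac1{72}=\frac1{64}.
$$
Thus $\delta(X^+,S^+;t\mu)<\frac1{16}$, as required. □

### 4.4 Iteration Bound

**Theorem 4.1** *Let the $A_i$ be linearly independent, and let (SDOP) and (SDOD) have an optimal solution satisfying (4). Put $\Gamma:=\max\{n\zeta^2,\|r_p^0\|,\|R_d^0\|\}$, and let $0<\varepsilon\le\Gamma$. Then the algorithm of Sect. 4.2, with $\theta=1/(4n)$ and $\tau=1/16$, takes no centering step. After at most*
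$$
\Big\lceil4n\log\frac\Gamma\varepsilon+\frac16\Big\rceil\ \le\ \max\Big\{1,\ 20n\log\frac\Gamma\varepsilon\Big\}
$$
*inner iterations, it stops with $X,S\succ0$ and with $\langle X,S\rangle$ and both residual norms less than $\varepsilon$.*

*Proof* The starting point is a $1$-iterate with $V=E$, so it satisfies (9). By Lemma 4.2 and induction, (9) holds after every feasibility step and parameter update. The centering loop is therefore never entered.

After $k$ steps we have $\nu=(1-\theta)^k$. The residual norms are at most $\nu\Gamma$, and (9) gives $\langle X,S\rangle\le(1+\theta/6)\,\nu n\zeta^2$. All three quantities are thus at most
$$
(1+\theta/6)(1-\theta)^k\,\Gamma<e^{-\theta(k-1/6)}\,\Gamma .
$$
The right-hand side is at most $\varepsilon$ once $k\ge\ell+\frac16$, where $\ell:=4n\log(\Gamma/\varepsilon)$. Finally, $\lceil\ell+\frac16\rceil$ equals $1$ if $\ell\le\frac56$, and it is less than $\ell+\frac76<5\ell$ otherwise. □

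*Remark 4.1* Theorem 4.1 contains [7, Theorem 4.2]. The maximum with $1$ only makes explicit a rounding that is implicit there, since the algorithm takes at least one step whenever $\varepsilon\le\Gamma$. If $\varepsilon>\Gamma$, it stops at once.

## 5 Conclusions

Under the assumptions of [7], the feasibility step with $\theta=1/(4n)$ already keeps the proximity below $1/16$. The iteration bound follows from one estimate for a full step and one orthogonality relation. Its leading constant is five times smaller than in [7], while the order $O(n\log(\Gamma/\varepsilon))$ is unchanged.

The proof of Lemma 4.1 uses only orthogonality and the self-duality of the cone. A natural next question is whether the rest of the argument extends to all symmetric cones with the same constants.
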